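# Universal Iterative Text-Learners and Infinite Games

Claude

*Autonomous unpublished manuscript*

**Abstract** An iterative learner keeps no record of past data except its last hypothesis. This paper determines which classes of languages such learners can learn from text when computability is not required, and what a single procedure needs in order to learn all of them. The learnable classes are characterized by a tell-tale condition on sequences of languages. The logical complexity of this condition is optimal: iterative learnability is exactly as hard as deciding who wins an infinite game with $\Sigma^0_2$ payoff, already for recursively enumerable classes of regular languages. There is a computable universal iterative learner whose oracle names the winners of these games relative to a description of the class. In contrast, no fixed oracle together with finitely many hyperjumps of the index set is sufficient. Finally, an oracle computes a universal iterative learner for the recursively enumerable classes if and only if it computes upper bounds on winning moves. There is no least such Turing degree.

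## 1 Introduction

In Gold's model [4], a language is presented by an infinite list of its elements, and the learner has to converge to a grammar for it. If nonrecursive learners are admitted, the learnable classes have a simple description, due to Angluin [1] and Osherson, Stob and Weinstein [10]. A class $\mathcal L$ is learnable if and only if every $L\in\mathcal L$ has a *tell-tale*, that is, a finite $F\subseteq L$ such that no $L'\in\mathcal L$ satisfies $F\subseteq L'\subsetneq L$.

Stephan and Terwijn [13] asked what it costs to learn all these classes by one *universal* learner which is given a description of the class. If the description is a set of indices for the languages, the degrees of the universal learners form the cone above $\mathbf 0''$. If it is the full index set, a computable learner exists. For finite learning and for learning from good examples, the jump of the index set is enough. In each case, a class which can be learned at all can be learned uniformly with a few Turing jumps.

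Their learners may inspect all data seen so far. The standard model with restricted memory is *iterative* learning, which goes back to Wiehagen [14]. Here each hypothesis depends only on the previous hypothesis and the current datum. Lange and Zeugmann [8] studied the model for indexed families and gave sufficient conditions for learnability. Later work treats normal forms and further constraints [3, 5, 7], and Kleinberg, Mehrotra, Saberi and Velegkas [6] recently studied a version whose only memory is an index from the given list of languages. No counterpart of Angluin's characterization seems to have been known for iterative learning from text.

Let $\Lambda_{\rm it}$ be the collection of all classes which have an iterative learner, recursive or not. For $B\subseteq\mathbb N$ let $\mathcal L_B=\{W_j:j\in B\}$. The results are the following.

- $\Lambda_{\rm it}$ has a tell-tale characterization. One algorithm learns every class in $\Lambda_{\rm it}$, given arithmetical information on the class and any sufficiently large function (Theorem 2.2).
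- The set $\{e:\mathcal L_{W_e}\in\Lambda_{\rm it}\}$ is complete for the class $\Game\Sigma^0_2$ of sets defined by $\Sigma^0_2$ games. So no arithmetical, $\Sigma^1_1$ or $\Pi^1_1$ condition characterizes $\Lambda_{\rm it}$ (Theorem 5.1).
- A universal iterative learner can be computed from the *game jump* of $B$, but not from any finite iterate of the hyperjump, even with an arbitrary fixed oracle. In the models of [13] there is thus no universal iterative learner of any degree (Theorem 5.2).
- For recursively enumerable classes, the sufficient oracles are determined exactly, both nonuniformly and uniformly (Theorems 5.3 and 5.4).

For comparison, Beros [2] showed that finite, explanatory and behaviourally correct learnability by computable learners are complete for $\Sigma^0_3$, $\Sigma^0_4$ and $\Sigma^0_5$, respectively. The closest result in descriptive set theory is Saint Raymond's theorem [11] that the quasi-bounded trees form a complete $\Sigma^1_1$-inductive set. By a theorem of Solovay, the $\Sigma^1_1$-inductive sets are the $\Game\Sigma^0_2$ sets; see [9, Section 7C]. Section 3 proves the effective form of Saint Raymond's theorem needed here. The new constructions are in Sections 2 and 4.

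The notation is as follows. $W_j$ is the $j$-th recursively enumerable set and $K$ is the halting problem. Finite objects are identified with their codes, and $\langle c,m\rangle=2^c(2m+1)-1$. A function $g$ *majorizes* $h$, written $g\ge h$, if $g(n)\ge h(n)$ for all $n$. Trees are nonempty sets of finite sequences closed under prefixes, and branches are infinite. The *hyperjump* of $X$ is the complete $\Pi^1_1(X)$ set. A *text* for $L$ is an infinite sequence over $L\cup\{\#\}$ in which every element of $L$ occurs.

An *iterative learner* $M$ has countably many states, one of them initial, and each state carries a conjecture. On reading $x$ in state $q$ it goes to state $M(q,x)$. It *learns* $L$ if, on every text for $L$, the states converge to one whose conjecture is an index for $L$. By padding, the state can be coded into the conjecture, so this is the usual notion.

A state $q$ *ignores* $x$ if $M(q,x)=q$. The following standard observation is used repeatedly: data ignored by $q$ can be inserted wherever the learner is in state $q$, without affecting the rest of the run.

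## 2 Iterative Learning With Tell-Tale Bounds

In order to converge, an iterative learner must at some time begin to ignore data from the language it conjectures. If the conjecture is refuted later, finitely many elements may have passed unrecorded. A history lists the successive conjectures together with the elements which may have been lost earlier.

**Definition 2.1** A *history* for $B$ is a finite or infinite sequence $(j_0,H_0),(j_1,H_1),\dots$ such that $j_n\in B$ and, writing $L_n=W_{j_n}$, each $H_n$ is a finite subset of $L_n\cap(L_0\cup\dots\cup L_{n-1})$. Given $g:\mathbb N\to\mathbb N$, put
$$V_n=L_n-H_n,\qquad F_n=\{x\in V_n:x<g(p_n)\},$$
where $p_n$ consists of the first $n+1$ pairs. A nonempty history *$g$-covers* $L$ if
$$F_m\subseteq L_n\quad\text{whenever }m<n,\tag{1}$$
and there are sets $E_n$, all finite except possibly the last one of a finite history, with
$$F_n\subseteq E_n\subseteq V_n\quad\text{and}\quad L=\bigcup_n E_n.\tag{2}$$
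A finite history *converges to* $L$ if its last language is $L$. An infinite history does so if $L_n=L$ for almost all $n$.

The function $g$ is a *tell-tale bound* for $B$ if every history which $g$-covers a language $L\in\mathcal L_B$ converges to $L$.

For histories of length one this is Angluin's condition. Increasing $g$ enlarges the sets $F_n$, so every function majorizing a tell-tale bound is a tell-tale bound. By considering the first $L_m$ which contains a given element, one also sees that
$$H_n\subseteq V_0\cup\dots\cup V_{n-1}.\tag{3}$$

**Theorem 2.2** *The class $\mathcal L_B$ is in $\Lambda_{\rm it}$ if and only if $B$ has a tell-tale bound. There is one machine which, with oracle $g\oplus(B\oplus K)'$, learns $\mathcal L_B$ iteratively whenever $g$ is a tell-tale bound for $B$.*

**Proof** Let $M$ learn $\mathcal L_B$ iteratively. The value $g(p_n)$ is defined by induction on the length of the history $p_n$. Whether $p_n$ satisfies (1) depends only on earlier values. If it does not, let $g(p_n)=0$. If it does, one also defines a string $\tau_n$ which lists $F_n$, possibly with pauses, such that the following holds:

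> The state $q_n$ reached on $\tau_0\dots\tau_n$ conjectures $L_n$ and ignores $\#$ and all elements of $V_n-F_n$.

Assume this for all $m<n$. By (3), each element of $H_n$ either occurs in some $\tau_m$ or is ignored by some $q_m$ with $m<n$. Insert the elements of the second kind at the corresponding places of $\tau_0\dots\tau_{n-1}$. This does not change the state reached. The new string contains $H_n$, and by (1) it contains no number outside $L_n$.

Continue this string by $y_0\#y_1\#\dots$, where $y_x=x$ if $x\in V_n$ and $y_x=\#$ otherwise. The result is a text for $L_n$. Choose $g(p_n)$ such that the state does not change after the first $2g(p_n)$ symbols of the continuation, and let $\tau_n$ consist of these symbols. This completes the induction.

Now let a history $g$-cover $L\in\mathcal L_B$ by sets $E_n$. Let $\eta_n$ list $E_n-F_n$ and contain a pause; for the last term of a finite history let $\eta_n$ be infinite. Then $\tau_0\eta_0\tau_1\eta_1\dots$ is a text for $L$, and $M$ is in state $q_n$ throughout $\eta_n$. Since $M$ learns $L$, the history converges to $L$. So $g$ is a tell-tale bound.

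For the converse, let $g$ be a tell-tale bound. The states of the learner are pairs $(p,R)$ of a finite history and a finite set of recorded data, both initially empty. The state is *asleep* if $p$ has a last pair $(j_n,H_n)$ and $R\subseteq L_n$; it then conjectures $j_n$. Otherwise it is *awake* and its conjecture is arbitrary. On input $x$ the learner performs two steps.

> 1. Put $x$ into $R$, unless $x=\#$, or the state is asleep and $x\in V_n$.
> 2. If the state is now awake, call a pair *ready* if appending it to $p$ gives a history whose last sets $F,V$ satisfy $F\subseteq R\subseteq V$. If some ready pair has $V=R$ or has code at most $|R|$, then append the least such pair to $p$.

Readiness is decidable from $g\oplus B\oplus K$. If $V=R$, then $F\subseteq R$ holds automatically, so the existence of a ready pair with $V=R$ is decidable from $(B\oplus K)'$.

Consider the run on a text for $L\in\mathcal L_B$. Let $R_\infty$ be the set of all recorded data, and let $R_n$ be the value of $R$ when $(j_n,H_n)$ is appended. Let $Z_n$ be the set of elements of $V_n$ read while the learner is asleep on this pair. Then
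$$F_n\subseteq R_n\subseteq V_n\quad\text{and}\quad L=R_\infty\cup\bigcup_nZ_n.$$
The sets $R_n$ increase, so the history built by the learner satisfies (1). There are three cases.

First, suppose that infinitely many pairs are appended. The finite sets $E_n=R_n\cup Z_n$ show that the history $g$-covers $L$, so it converges. But $R_{n+1}$ is contained in $L_{n+1}$ and not in $L_n$. Hence $L_{n+1}\ne L_n$ for all $n$, a contradiction.

Second, suppose that only finitely many pairs are appended and the learner is eventually always awake. Then $H=L-R_\infty$ is a finite subset of $\bigcup_nZ_n$. Take $j\in B$ with $W_j=L$. The pair $(j,H)$ extends the history and has $V=R_\infty$. If $R_\infty$ is finite, it is eventually ready with $V=R$. If $R_\infty$ is infinite, it is eventually ready with code at most $|R|$. Either way another pair is appended, a contradiction.

So the learner stays asleep on a last pair $(j_n,H_n)$. Then $R_\infty\subseteq R_n\cup H_n$ is finite and the states converge. Put $E_m=R_m\cup Z_m$ for $m\le n$. Using (3), add each element of $R_\infty\cap H_n$ to some $E_m$ such that $m<n$ and $V_m$ contains it. These sets show that the history $g$-covers $L$. Hence $L_n=L$ and the final conjecture is correct. ∎

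## 3 Bounds From Infinite Games

In each round of a game, first Player I and then Player II chooses a natural number. A *position* is a finite sequence of complete rounds, and the empty position $\varepsilon$ has code $0$. A strategy for I is a function from positions to moves.

In the game $G^X_e$, Player I wins if the play belongs to the $e$-th $\Sigma^0_2(X)$ set of a standard numbering. From $e$ one obtains an $X$-recursive set of *marked* positions such that I wins exactly the plays with finitely many marked prefixes. Games which are described informally are put into this format by coding and dummy moves.

**Definition 3.1** The *game jump* of $X$ is
$$X^{\Game}=\{e:\text{Player I has a winning strategy in }G_e^X\}.$$
For $e\in X^\Game$, let $\gamma^X(e)$ be the least first move of a winning strategy. The class $\Game\Sigma^0_2(X)$ consists of the sets many-one reducible to $X^\Game$. The class $\Delta(X)$ consists of the sets which belong to $\Game\Sigma^0_2(X)$ together with their complement. For $X=\emptyset$ one writes $G_e$ and $\gamma$.

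The next two lemmas are standard in substance. Determinacy of these games is due to Wolfe [15], and the comparison of positions on two boards comes from the periodicity theorems [9, Chapter 6]. Proofs are included because the uniform statements are needed.

**Lemma 3.2** *If $Y\in\Delta(X)$, then all $\Sigma^1_1(Y)$ and $\Pi^1_1(Y)$ sets are in $\Delta(X)$, uniformly. In particular, $\Delta(X)$ contains every set arithmetical in a finite iterate of the hyperjump of $X$.*

**Proof** Consider a statement $(\exists\beta)(\forall n)\,\theta(k,Y{\restriction}n,\beta{\restriction}n)$ with recursive $\theta$. Player I announces bits which he claims to be those of $Y$, and $\theta$ is evaluated on these bits. In the game for the statement, he also plays $\beta$ and wins if $\theta$ always holds. In the game for its negation, II plays $\beta$ and I wins if $\theta$ fails at some $n$.

In both games II may at any time interrupt and challenge one announced bit. The winner is then decided by the game which certifies this bit according to $Y\in\Delta(X)$. The payoff is $\Sigma^0_2(X)$, and I can survive a challenge exactly if the bit is true. So he wins each game exactly if the corresponding assertion holds. The last sentence of the lemma follows since $X\in\Delta(X)$. ∎

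**Lemma 3.3** *The games $G^X_e$ are determined. There is a recursive function $\rho$ such that, whenever $e\in X^\Game$, one has $\rho(e,p)\in X^\Game$ for all positions $p$, and $p\mapsto\gamma^X(\rho(e,p))$ majorizes a winning strategy for I in $G^X_e$.*

**Proof** Define ranks by transfinite induction: $\|p\|\le\alpha$ if I can play from $p$ such that the next marked position, if there is one, has rank below $\alpha$. The remaining positions get rank $\infty$. By this definition and the determinacy of open games, the following hold.

(a) If $\|p\|<\infty$, then I can ensure that the next marked position, if any, has rank below $\|p\|$.

(b) If $\|p\|>\alpha$, then II can force that a next marked position is reached and has rank at least $\alpha$.

Call a move at $p$ *good* if it begins a strategy as in (a). Under good moves the rank never increases, and it drops at every marked position. So good moves win. From a position of rank $\infty$, Player II wins by repeating (b) with $\alpha$ above all ordinal ranks. This proves determinacy.

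The *comparison game* for $(p,q)$ is played on two boards, set up at $p$ and $q$. On the second board the players exchange roles. Play starts on the first board and passes to the other board whenever a new marked position is reached. Player I wins if play eventually stays on the first board, which is a $\Sigma^0_2(X)$ condition.

If $\|p\|\le\|q\|$ and $\|p\|<\infty$, then I wins. Using (a), he stays on the first board or reaches $p'$ with $\|p'\|<\|p\|$. Using (b) on the second board, he then reaches $q'$ with $\|q'\|\ge\|p'\|$. This can repeat only finitely often.

If $\|p\|>\|q\|$, then II wins. Using (b), she reaches $p'$ with $\|p'\|\ge\|q\|$. Using (a) on the second board, she stays there or reaches $q'$ with $\|q'\|<\|q\|\le\|p'\|$. She then repeats this procedure.

Now let $e\in X^\Game$, so that $\|\varepsilon\|<\infty$. The game with index $\rho(e,p)$ gives I two options.

- The first move $a+1$ starts the comparison game for $(p,p)$ with the move $a$.
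- The first move $0$ starts the comparison game for $(\varepsilon,p)$, except that play begins on the second board.

By the preceding arguments, $0$ wins exactly if $\|p\|>\|\varepsilon\|$. Suppose $\|p\|\le\|\varepsilon\|$. If $a$ is good, then $a+1$ wins. If $a$ is not good, then II can force a next marked position of rank at least $\|p\|$ and wins as above.

Thus $\rho(e,p)\in X^\Game$ for all $p$, and $\gamma^X(\rho(e,p))-1$ is a good move whenever $\|p\|\le\|\varepsilon\|$. The strategy which makes these moves, and plays $0$ elsewhere, is winning. ∎

The remaining two lemmas are effective forms of the two halves of Saint Raymond's theorem [11]. The first is stated directly for tell-tale bounds.

**Lemma 3.4** *There is a $\Sigma^0_2(B)$ game, with an index independent of $B$, which I wins if and only if $\mathcal L_B\in\Lambda_{\rm it}$. A tell-tale bound can be computed uniformly from any function majorizing a winning strategy. For $B=W_e$ the game can be taken unrelativized, with an index computable from $e$.*

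**Proof** Let $C$ be the set of functions which are not tell-tale bounds for $B$. It is closed downwards. Membership is witnessed by a history, a language and sets $E_n$ with arithmetical properties. So $C$ is uniformly $\Sigma^1_1(B)$, and uniformly $\Sigma^1_1$ if $B=W_e$. Write $C=\{h:(h,y)\text{ is a branch of }S\text{ for some }y\}$, where the tree $S$ is $B$-recursive or recursive, respectively.

Player I plays the values of a function $g$. Player II plays bits, where any nonzero move counts as $1$. She wins if her bits have the form $0^{n_0}10^{n_1}1\dots$ and the numbers $n_i=\langle h(i),y(i)\rangle$ give a branch of $S$ with $h\ge g$. This is a $\Pi^0_2$ condition. If $g\notin C$, then I wins by playing $g$.

Conversely, let $f$ majorize a winning strategy $\pi$. Define $g(n)$ as the maximum of $f(p)$ over the finitely many positions $p$ of $n$ rounds in which II plays only $0$ and $1$ and the $i$-th move of I is at most $g(i)$. Against such moves of II, the function played by $\pi$ is majorized by $g$. If $g$ were in $C$, then II could defeat $\pi$ by spelling out a branch $(g,y)$. So $g$ is a tell-tale bound. Theorem 2.2 completes the proof. ∎

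Call $g$ a *quasi-bound* of a tree $T\subseteq\mathbb N^*$ if no branch of $T$ majorizes $g$.

**Lemma 3.5** *There are uniformly $X$-recursive trees $T^X_e$ such that $T_e^X$ has a quasi-bound if and only if $e\in X^\Game$. Every quasi-bound $g$ of $T^X_e$ satisfies $g(0)\ge\gamma^X(e)$.*

**Proof** Let $C$ be the set of all $h$ such that II has a strategy which wins every play of $G^X_e$ in which I moves at most $h(p)$ at each position $p$. This set is closed downwards.

For fixed $h$ and a fixed strategy of II, these plays form a finitely branching tree. By König's Lemma, II wins all of them if and only if for every $n$ there is a length at which all positions of this tree have at least $n$ marked prefixes. Hence $C$ is $\Sigma^1_1(X)$, uniformly in $e$. Take an $X$-recursive tree $S$ whose branches $(h,y)$ project onto $C$.

Let $T^X_e$ be the $X$-recursive tree obtained from $S$ whose branches are the sequences
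$$h(0),\ \langle y(0),v_0\rangle,\ h(1),\ \langle y(1),v_1\rangle,\ \dots$$
where $(h,y)$ is a branch of $S$ and the $v_n$ are arbitrary. Since the $v_n$ can be chosen large, $g$ is a quasi-bound exactly if the function $n\mapsto g(2n)$ is not in $C$.

A winning strategy for I is not in $C$, so it yields a quasi-bound. Conversely, if $h\notin C$, then some first move $a\le h(0)$ is winning for I. Otherwise, by determinacy, II could win after each such move and $h$ would be in $C$. ∎

## 4 Coding Trees Into Regular Languages

The lower bounds all rest on the following theorem. Numbers are written in unary, so the regular languages are the ultimately periodic sets.

**Theorem 4.1** *For every tree $T$ there is a class $\mathcal L(T)$ of infinite regular languages with the following properties.*

(a) *A set of indices, and a list of finite automata, for $\mathcal L(T)$ is uniformly recursive in $T$.*

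(b) *If $T$ has a quasi-bound, then $\mathcal L(T)\in\Lambda_{\rm it}$.*

(c) *From any iterative learner for $\mathcal L(T)$ one can uniformly compute a number $m_0$ such that $T$ has a quasi-bound $g$ with $g(0)=m_0$.*

**Proof** Partition $\mathbb N$ into four kinds of elements:

- *markers* $z_s=\langle0,s\rangle$;
- *signals* $a^b_k=\langle1+b,k\rangle$ of colour $b\in\{0,1\}$;
- *probes* $c_{i,m}=\langle3+2i,m\rangle$;
- *names* $d_{t,m}=\langle4+2t,m\rangle$ with owner $t$.

Let $U$ be the set of all elements other than markers. Recorded probes will give lower bounds on the entries of a node of $T$. Recorded alternations of colour will give upper bounds.

A *scheme* consists of a node $u\in T$ of some length $r$, numbers $s_0<\dots<s_r$, and numbers $m_0,\dots,m_{r-1}$ such that
$$m_i\le u(i)\le s_{i+1}\quad\text{for }i<r.\tag{4}$$
Put $s_{r+1}=\infty$. The scheme *permits* the marker $z_{s_0}$ and all elements of $U$ except

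- the probes $c_{i,m_i}$ with $i<r$;
- the signals $a_k^b$ with $s_i\le k<s_{i+1}$ and $b\not\equiv i\pmod2$ for some $i\le r$.

Let $t$ code a scheme, a finite set $D$ of elements permitted by it, and a number $n\ge r$. Define
$$Q_t=D\cup\{z_{s_0}\}\cup\{a_k^{r\bmod2}:k\ge s_r\}\cup\{c_{n,m}:m\in\mathbb N\}\cup\{d_{t,m}:m\in\mathbb N\}.$$
The scheme permits every element of $Q_t$. The class $\mathcal L(T)$ consists of all these $Q_t$, all $U_s=U\cup\{z_s\}$, and
$$P=\{a^1_k:k\in\mathbb N\}\cup\{c_{0,m}:m\in\mathbb N\}.$$
Each of these languages is a union of a finite set and finitely many arithmetic progressions. Only the requirement $u\in T$ depends on $T$. This gives (a).

*Proof of (b).* Let $g$ be a quasi-bound. The learner stores a finite set $R$ of recorded data and the owner of the last recorded name. It records a datum $x\notin R$ in the following cases:

> - $x$ is a marker;
> - $x=c_{i,m}$ with $m<g(i)$;
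> - $x$ is a name whose owner is not the stored one;
> - $x$ is a signal, and $R$ contains fewer signals of this colour than names.

As long as $R$ contains no marker, it conjectures $P$. If $z_s\in R$ and no scheme permits all of $R$, it conjectures $U_s$ and never changes its state again. Otherwise it conjectures $Q_t$ for the stored owner $t$, or anything if there is no such language.

On a text for $P$ it records only finitely many probes and is correct.

On a text for $Q_t$ it records the marker, and $R$ is always permitted by the scheme of $t$. Only finitely many names with other owners occur. Between two recorded names of $t$ one of these must be recorded, so only finitely many names are recorded. Hence only finitely many signals are recorded. Also, $Q_t$ contains only finitely many $c_{i,m}$ with $m<g(i)$. So the states converge. New names of $t$ keep arriving, so the final owner is $t$.

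Finally, suppose that on a text for $U_s$ the learner never stops with the conjecture $U_s$. Then it records infinitely many names, and therefore infinitely many signals of each colour. Choose $s\le k_0<k_1<\dots$ such that each $a_{k_i}^{i\bmod2}$ is recorded.

Fix $\ell$. At some time $R$ contains $z_s$, these signals for $i\le\ell$, and all $c_{i,m}$ with $i<\ell$ and $m<g(i)$. Some scheme permits $R$, and it has $s_0=s$. Since the colours alternate, $k_0,\dots,k_\ell$ lie in different intervals of this scheme. Thus $r\ge\ell$ and $s_i\le k_i$ for $i\le\ell$. Since $c_{i,m_i}\notin R$, condition (4) gives
$$g(i)\le m_i\le u(i)\le k_{i+1}\quad\text{for all }i<\ell.$$
The outer bounds do not depend on $\ell$. By König's Lemma, some branch of $T$ majorizes $g$, a contradiction. So the learner also learns $U_s$.

*Proof of (c).* Let $M$ learn $\mathcal L(T)$. The following construction produces strings $\sigma_0\prec\sigma_1\prec\dots$, numbers $m_0,m_1,\dots$, numbers $w_0<w_1<\dots$, and a growing scheme. Let $q_n$ be the state of $M$ after $\sigma_n$. The probes $c_{i,m_i}$ are called *withheld*.

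> **Stage 0.** Run $M$ on the text $a^1_0\,c_{0,0}\,a^1_1\,c_{0,1}\dots$ for $P$. Let $c_{0,m_0}$ be the first probe on which the state does not change. Choose $s_0>m_0$ such that the state does not change after the first $2s_0$ data. Let $\sigma_0$ consist of these data without $c_{0,m_0}$. Put $w_0=s_0$ and start with the scheme given by $s_0$ and the empty node.

The number $m_0$ is computed from $M$. The state $q_0$ ignores all $a_k^1$ with $k\ge s_0$.

Before each stage $n\ge1$ the following will hold: the scheme has $r<n$ and $s_r\le w_{n-1}$, it permits all of $\sigma_{n-1}$, and no withheld probe occurs in $\sigma_{n-1}$.

> **Stage $n$.** Call an element of $U$ *free* if it is neither a withheld probe nor a signal $a^b_k$ with $k\ge s_0$. Let $D$ consist of the elements of $\sigma_{n-1}$ and the free elements up to $n$. Let $t_n$ code the current scheme, $D$ and $n$.
>
> Continue $\sigma_{n-1}$ by the increasing enumeration of $Q_{t_n}$. This gives a text for $Q_{t_n}$. Let $\sigma_n$ be its shortest prefix which properly extends $\sigma_{n-1}$, contains $D\cup\{z_{s_0}\}$, and after which the state does not change.
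>
> Let $m_n$ be least such that $c_{n,m_n}$ does not occur in $\sigma_n$. Let $w_n$ be the least number above $w_{n-1}$ and above all $k$ such that some $a_k^b$ occurs in $\sigma_n$.
>
> Now either keep the scheme, or choose $v$ with $m_r\le v\le w_n$ and $uv\in T$, and extend the scheme by $u(r)=v$, $s_{r+1}=w_n$ and $m_r$.

The stated conditions are preserved. Indeed, $Q_{t_n}$ contains none of the probes withheld earlier, and an extension of the scheme changes the permitted signals only from $w_n$ on. Furthermore,
$$q_n\text{ conjectures }Q_{t_n}\text{ and ignores every element of }Q_{t_n}\text{ which is not in }\sigma_n.\tag{5}$$

After Stage 0 is fixed, the only choices are those at the ends of the stages, and each has finitely many options. So $m_n$ takes only finitely many values over all ways of running the construction. Let $g(n)$ be the largest one. Then $g(0)=m_0$.

Suppose that a branch $\beta$ of $T$ majorizes $g$. Run the construction such that the scheme is extended by $v=\beta(r)$ whenever $\beta(r)\le w_n$. This is allowed, since $m_r\le g(r)\le\beta(r)$. As the $w_n$ are unbounded, the scheme is extended infinitely often.

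Let $\sigma$ be the limit of the $\sigma_n$. It contains only elements of $U_{s_0}$. It contains $z_{s_0}$ and every element which is free at all stages. The missing elements of $U_{s_0}$ are now inserted at places where $M$ ignores them.

- The probe $c_{0,m_0}$ is put back into its original place. For $n\ge1$, the probe $c_{n,m_n}$ is inserted after $\sigma_n$, using (5).
- Let $s_i\le k<s_{i+1}$ and $b\equiv i\pmod 2$, and let $n$ be the stage which defines $s_{i+1}$. Then $a^b_k\in Q_{t_n}$. By (5), it occurs in $\sigma_n$ or can be inserted after $\sigma_n$.
- Let $s_i\le k<s_{i+1}$ and $b\not\equiv i\pmod2$, and let $n$ be the stage which defines $s_i$. If $i=0$, then $b=1$ and $q_0$ ignores $a_k^b$. If $i>0$, then $Q_{t_n}$ was formed with $r=i-1$ and contains $a_k^b$. Since $k\ge w_n$, this signal is not in $\sigma_n$, so $q_n$ ignores it. In both cases it is inserted after $\sigma_n$.

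Each place receives only finitely many insertions. The result is therefore a text for $U_{s_0}$ on which $M$ passes through $q_1,q_2,\dots$. None of these states conjectures $U_{s_0}$, so $M$ fails to learn it. This contradiction shows that $g$ is a quasi-bound. ∎

With full memory, one computable learner learns all classes $\mathcal L(T)$. It conjectures $P$ until it sees a marker, $U_s$ once it has seen $z_s,a^0_s,a^1_s$, and otherwise $Q_t$ for the owner $t$ of the latest new name. So the difficulty of these classes is caused by the memory restriction alone.

## 5 The Complexity of Universal Iterative Learners

The first consequence is the exact complexity of $\Lambda_{\rm it}$. A class of sets is *boldface* $\Game\Sigma^0_2$ if it has the form $\{Y:e\in(A\oplus Y)^\Game\}$ for some $e$ and $A$.

**Theorem 5.1** *The set $\{e:\mathcal L_{W_e}\in\Lambda_{\rm it}\}$ is many-one equivalent to $\emptyset^\Game$. The class $\{B:\mathcal L_B\in\Lambda_{\rm it}\}$ is complete for boldface $\Game\Sigma^0_2$ under continuous reductions; in particular, it is neither analytic nor coanalytic. Hardness holds already for classes of regular languages.*

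**Proof** Lemma 3.4 gives the upper bounds. By Lemma 3.5 and Theorem 4.1,
$$e\in X^\Game\iff\mathcal L(T^X_e)\in\Lambda_{\rm it},\tag{6}$$
and a set of indices for this class is uniformly recursive in $X$. This gives both reductions. By the uniformity in Lemma 3.2, all analytic and all coanalytic classes are boldface $\Game\Sigma^0_2$. A complete class therefore has neither form. ∎

Lemma 3.5 and Theorem 4.1(c) give more than (6):
$$\text{from a learner for }\mathcal L(T^X_e)\text{ one uniformly computes an upper bound on }\gamma^X(e).\tag{7}$$

Following [13], a machine is a *universal iterative learner with oracle $\Phi(B)$* if, given this oracle, it learns $\mathcal L_B$ iteratively whenever $\mathcal L_B\in\Lambda_{\rm it}$.

**Theorem 5.2** *There is a computable universal iterative learner with oracle $B^\Game$. For no set $A$ and no $n\ge0$ is there one whose oracle is the $n$-th hyperjump of $A\oplus B$. This holds even if $B$ is always the full index set of a class of regular languages.*

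**Proof** The function $\gamma^B$ can be computed from $B^\Game$ by testing the first moves one after the other. So, by Lemmas 3.3 and 3.4, $B^\Game$ uniformly computes a tell-tale bound whenever one exists. By Lemma 3.2 it also computes $(B\oplus K)'$. Theorem 2.2 gives the learner.

Suppose that a learner as in the second statement exists. The index sets $B_e$ of the classes $\mathcal L(T^A_e)$ are uniformly arithmetical in $A$. Hence the $n$-th hyperjumps of the sets $A\oplus B_e$ are uniformly recursive in the $(n+1)$-st hyperjump $Y$ of $A$. By (6) and (7), there is a partial $Y$-recursive function $f$ which is defined on $A^\Game$ and satisfies $f(e)\ge\gamma^A(e)$ there.

Extend $f$ by $0$ where it is undefined. By Lemma 3.2, the graph of the extension is in $\Delta(A)$. By the Recursion Theorem, there is an $e$ such that $G^A_e$ is the following game: I plays a number $a$ and must then win the game certifying $a=f(e)+1$. Now $e\in A^\Game$ and $\gamma^A(e)=f(e)+1$, a contradiction. ∎

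Every Borel function of $B$ is uniformly recursive in the hyperjump of $A\oplus B$ for a suitable $A$. So there is not even a Borel map which assigns an iterative learner to the index set of each class in $\Lambda_{\rm it}$.

There are only countably many recursively enumerable classes, so some fixed oracles suffice for all of them. The last two theorems identify these oracles.

**Theorem 5.3** *The following are equivalent for every set $A$.*

(a) *Every class $\mathcal L_{W_e}\in\Lambda_{\rm it}$ has an $A$-recursive iterative learner.*

(b) *Every class in $\Lambda_{\rm it}$ which is given by a recursive list of finite automata has such a learner.*

(c) *For every $e\in\emptyset^\Game$, some $A$-recursive function majorizes a winning strategy for I in $G_e$.*

*These conditions imply that every total function with graph in $\Delta(\emptyset)$ is majorized by an $A$-recursive function.*

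**Proof** Clearly (a) implies (b). Assume (b) and let $e\in\emptyset^\Game$. Form the class of all languages $\{\langle p,x\rangle:x\in L\}$, where $p$ is a position and $L\in\mathcal L(T^\emptyset_{\rho(e,p)})$. It is given by a recursive list of automata.

By Lemma 3.3 and (6), each component of this class is in $\Lambda_{\rm it}$. The first datum reveals the component, so the whole class is in $\Lambda_{\rm it}$. An $A$-recursive learner for it gives learners for all components, uniformly in $p$. By (7), some $A$-recursive function majorizes $p\mapsto\gamma(\rho(e,p))$. Lemma 3.3 now gives (c).

Assume (c), and let $\psi$ be total with graph in $\Delta(\emptyset)$. Consider the game in which II names $k$, and I names $a$ and must win the game certifying $a=\psi(k)$. Every winning strategy answers $k$ by $\psi(k)$. So $\psi$ has an $A$-recursive majorant, which is the last assertion.

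Apply this to the function giving the stage at which a number enters $K$, with value $0$ for nonelements. It follows that $K\le_TA$. The same argument for the enumeration of $K'$ relative to $K$ gives $K'\le_TA$. If $\mathcal L_{W_e}\in\Lambda_{\rm it}$, then $A$ computes a tell-tale bound by Lemma 3.4. Since $(W_e\oplus K)'\le_TK'$, Theorem 2.2 gives (a). ∎

An *index-universal* iterative learner receives a number $e$ as additional input and learns $\mathcal L_{W_e}$ whenever this class is in $\Lambda_{\rm it}$.

**Theorem 5.4** *There is an $A$-recursive index-universal iterative learner if and only if there is a partial $A$-recursive function $f$ such that*
$$f(e)\text{ is defined and }f(e)\ge\gamma(e)\quad\text{for all }e\in\emptyset^\Game.$$
*It makes no difference whether the learner is required to be total.*

**Proof** Given the learner, apply it to an index of $\mathcal L(T^\emptyset_e)$. Then (6) and (7) yield $f$.

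Conversely, let $f$ be given. For every $e\in\emptyset^\Game$, the function $p\mapsto f(\rho(e,p))$ is total and majorizes a winning strategy in $G_e$. Hence $K'\le_TA$, as in the preceding proof. Lemma 3.4 gives uniformly partial $A$-recursive functions $g_e$ such that $g_e$ is a total tell-tale bound for $W_e$ whenever $\mathcal L_{W_e}\in\Lambda_{\rm it}$. Run the algorithm of Theorem 2.2 with $g_e$.

To make this algorithm total, disregard a pair with $V\ne R$ unless the required value of $g_e$ is computed within $|R|$ steps. Pairs with $V=R$ need no value of $g_e$. The verification is unchanged, since it relies on a pair with $V\ne R$ being considered only when $|R|$ tends to infinity. ∎

**Corollary 5.5** *There is a class in $\Lambda_{\rm it}$, given by a recursive list of finite automata, which has no iterative learner recursive in Kleene's $\mathcal O$. Among the Turing degrees which compute an index-universal iterative learner there is no least one.*

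**Proof** Consider the function giving the stage at which a number is enumerated into $\mathcal O'$ relative to $\mathcal O$, with value $0$ for nonelements. It has no $\mathcal O$-recursive majorant, and its graph is in $\Delta(\emptyset)$ by Lemma 3.2. So condition (b) of Theorem 5.3 fails for $A=\mathcal O$.

By Theorem 5.4, every total function which majorizes $\gamma$ on its domain computes an index-universal learner. A theorem of Solovay [12] states that a set which is recursive in all majorants of a fixed function is hyperarithmetical. A least degree would therefore be hyperarithmetical, and thus below $\mathcal O$. This contradicts the first statement. ∎
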